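# Optimal Conversion Between Linear Regression and High-Dimensional Generalized Linear Models With Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Confidence intervals in sparse binary generalized linear models (GLMs) have essentially the same minimax length as in linear regression, for a wide class of links. This article compares the two experiments themselves. We ask how many observations from a Gaussian linear model with noise level $\sigma$ are needed to reproduce, in total variation, $n$ observations from a binary GLM with the same $k$-sparse regression vector and the same unknown Gaussian design. In the usual sparse regime, and away from a sequence of critical noise levels, the answer is of order $n+n^{1/(2r)}k\log p$. Here $r$ is the first order at which a moment problem determined by the link and $\sigma$ becomes infeasible. For the logistic link the exponent $1/(2r)$ equals $1/2$ when $\sigma^2>4$, equals $1/4$ when $3<\sigma^2<4$, and takes infinitely many values as $\sigma\to0$. The probit link has a single transition. The lower bound holds for all randomized transformations of the whole sample. In the opposite direction, the cost is $n+\sqrt n\,k\log p$ for every link.

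**KEYWORDS:** Deficiency; Latent variable model; Link functions; Moment problem; Optimality; Weighting

## 1. Introduction

High-dimensional binary regression is commonly understood by analogy with linear regression. Cai, Guo, and Ma (2021) gave this analogy a precise form. They corrected the bias of a penalized estimator with link-specific weights, and showed that the optimal confidence interval for one coefficient has length $n^{-1/2}+k\log p/n$, up to a logarithmic factor. This is the rate of the linear model, and it does not depend on the link. They also noted that their links arise from thresholding a latent linear model, whose error is Gaussian only in the probit case. It is natural to ask whether a sparse binary GLM can nevertheless always be obtained from a *Gaussian* linear model, and at what cost.

### 1.1. Problem Formulation

Let $\mathcal B_n$ be the experiment with $n$ independent observations from

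$$y_i\mid X_i\sim\text{Bernoulli}(f(X_i^\top\beta)),\qquad X_i\sim N(0,\Sigma),$$

and let $\mathcal L_N$ be the experiment with $N$ independent observations from

$$z_i\mid X_i\sim N(X_i^\top\beta,\sigma^2),\qquad X_i\sim N(0,\Sigma).$$

The link $f$ and the noise level $\sigma$ are known. Both experiments are indexed by the parameter space of Cai, Guo, and Ma (2021),

$$\Theta(k)=\{(\beta,\Sigma):\|\beta\|_0\le k,\ \|\beta\|_2\le R,\ M^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le M\},$$

where $R>0$ and $M>1$. The deficiency of $\mathcal E=(P_\theta)$ with respect to $\mathcal F=(Q_\theta)$ is

$$D(\mathcal E,\mathcal F)=\inf_{\mathsf K}\sup_{\theta\in\Theta(k)}\mathrm{TV}(\mathsf KP_\theta,Q_\theta),$$

where $\mathsf K$ ranges over Markov kernels. If $D(\mathcal E,\mathcal F)<\varepsilon$, then for every loss with values in $[0,1]$, any risk attainable in $\mathcal F$ is attainable in $\mathcal E$ up to $\varepsilon$. Our main goal is to determine

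$$N_\varepsilon=\min\{N:D(\mathcal L_N,\mathcal B_n)\le\varepsilon\},\qquad 0<\varepsilon<1.$$

*Example 1. Probit link.* If $\sigma\le1$, one can add noise to $z_i$ and take the sign, so $N_\varepsilon\le n$. If $\sigma>1$, Fisher information suggests that a constant multiple of $n$ should suffice.

*Example 2. Logistic link.* Randomizing $z_i$ alone produces only links of the form $t\mapsto\mathbb Eg(t+\sigma G)$, with $G$ standard normal. These are entire functions, and the logistic link is not. A general kernel has much more freedom, since it can combine observations and change the covariates.

*Example 3. Student links.* The same remark applies to the cdf of Student's $t$-distribution.

### 1.2. Main Results and Contributions

We attach to each link a sequence of critical noise levels $\infty=\sigma_0>\sigma_1\ge\sigma_2\ge\cdots$. Suppose that $k\le p^a$ for some $a<1/2$ and that $\log p$ grows more slowly than every power of $n$. We show that

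$$N_\varepsilon\asymp n+n^{1/(2r)}\,k\log p\qquad\text{if }\sigma_r<\sigma<\sigma_{r-1}.\tag{1}$$

There is no logarithmic gap. Table 1 lists the main cases.

**Table 1.** Number of linear observations needed to reproduce $n$ binary observations.

| Link | Noise level | Order of $N_\varepsilon$ |
|---|---|---|
| Probit | $\sigma>1$ | $n+n^{1/2}k\log p$ |
| Probit | $\sigma\le1$ | $n$ |
| Logistic | $\sigma^2>4$ | $n+n^{1/2}k\log p$ |
| Logistic | $3<\sigma^2<4$ | $n+n^{1/4}k\log p$ |
| Logistic | $\sigma_r<\sigma<\sigma_{r-1}$, where $\sigma_r^2\asymp1/r$ | $n+n^{1/(2r)}k\log p$ |

For example, replace the latent logistic error by a Gaussian error of the same variance $\pi^2/3$. If $k\log p\ll n^{3/4}$, then $1.01n$ linear observations yield $n$ logistic observations with vanishing error. If $k\log p\gg n^{3/4}$, the error tends to one for every constant multiple of $n$.

The comparison thus separates links that share the same minimax rates. In the ultra-sparse regime $k\log p\ll\sqrt n$, a larger noise level can be offset by a constant factor in the sample size. Beyond that regime this is false.

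### 1.3. Related Work

Linear normal experiments with known variance are ordered by their information matrices (Hansen and Torgersen 1974), and regular models of fixed dimension inherit this ordering asymptotically (Le Cam 1986). Grama and Nussbaum (1998) proved that a nonparametric GLM on a grid, with smoothness above $1/2$, is asymptotically equivalent to Gaussian regression. See Jirak, Meister, and Rohde (2026) for recent equivalence results on additive regression. We borrow from this literature the use of a pilot estimator and the coupling of likelihood ratios (Nussbaum 1996).

The closest work on reductions from a Gaussian source is Lou, Bresler, and Pananjady (2025). They transform one Gaussian observation into one from a non-Gaussian location model or a nonlinear mean model, with error $\varepsilon$ and a loss in signal-to-noise ratio that is polylogarithmic in $1/\varepsilon$. Here the noise level is fixed, the kernel acts on the whole sample, and the cost is bounded from both sides. To our knowledge, neither the order of $N_\varepsilon$ nor the levels $\sigma_r$ have been studied before.

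Several of our tools have precedents. Orthogonal transformations of Gaussian samples are used in the reductions of Brennan and Bresler (2020). Moment matching, Gauss quadrature and Hermite polynomial estimators are standard for Gaussian mixtures (Cai and Low 2011; Wu and Yang 2020). Priors under which $\Sigma$ moves with $\beta$ appear in Cai and Guo (2017). Our lower bound rests on the fact that a finite exchangeable sequence can violate positivity constraints obeyed by mixtures of iid sequences (Diaconis and Freedman 1980).

### 1.4. Organization and Notation

Section 2 constructs the conversion. Section 3 states its guarantees and optimality, and Section 4 treats the opposite direction. Section 5 discusses limitations. All proofs are in the supplementary material that follows it.

Limits are taken as $n,p\to\infty$, with $f,\sigma,R,M,r$ fixed. Constants $C$ may depend on these fixed quantities. We write $a_n\ll b_n$ for $a_n/b_n\to0$. The letter $G$ denotes a standard normal variable, and $A^{\circ j}$ is the entrywise $j$th power of a matrix $A$. We put $q_1=f$, $q_0=1-f$, $\ell_y=\log q_y$, and

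$$w=\frac{f'}{f(1-f)},\qquad J=wf'.$$

Thus $w$ is the link-specific weight of Cai, Guo, and Ma (2021), and $\ell_y'=w\cdot(y-f)$.

## 2. Conversion and the Quadrature Method

We impose two conditions on the link throughout.

**(F1).** $f'>0$ and $f(t)+f(-t)=1$ for all $t$.

**(F2).** $\log f$ is infinitely differentiable, and each of its derivatives of order at least two is bounded.

Section S.5 verifies them for Examples 1–3. They imply that $|\ell_y'(t)|\le C(1+|t|)$. They also imply that $J=-\sum_yq_y\ell_y''$ is bounded, and hence so are $f'$ and $f''$.

### 2.1. A Link-Specific Moment Problem

Fix a unit vector $e$, to be thought of as an estimate of the direction of $\beta$. Write $\beta=ce+\gamma$ with $e^\top\Sigma\gamma=0$. The variables $x_i=X_i^\top e$ and $V_i=X_i^\top\gamma$ are independent. Denote their variances by $\nu$ and $\delta$. In both experiments,

$$X_i=x_i\,\Sigma e/\nu+V_i\,\Sigma\gamma/\delta+Z_i,\tag{2}$$

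where $Z_i$ is centered Gaussian and independent of $x_i$, $V_i$ and the response. The middle term is absent if $\delta=0$.

The laws of the pairs $(x_i,z_i)$ and $(x_i,y_i)$ depend only on $\vartheta=(\nu,c,\delta)$. The difficulty is to give the unobserved $V_i$ the right conditional law. In the linear model,

$$V_i\mid x_i,z_i\sim N(\rho b_i,\rho),\qquad b_i=\frac{z_i-cx_i}{\sigma^2},\qquad \rho=\frac{\delta\sigma^2}{\sigma^2+\delta}.\tag{3}$$

In the binary model, given $x_i$ and $y_i=y$, and with $t=cx_i$, the density of $V_i$ at $s$ is proportional to

$$e^{-s^2/(2\delta)}q_y(t+s)=e^{-s^2/(2\rho)}\cdot q_y(t+s)e^{s^2/(2\sigma^2)}.\tag{4}$$

If $q_y(t+s)e^{s^2/(2\sigma^2)}$ were the Laplace transform of a positive measure, then (4) would be a mixture of the normal laws in (3). This suggests the linear functional on polynomials in $\eta$ defined by

$$L_{t,y}(\eta^j)=\frac1{q_y(t)}\,\partial_s^j\big[q_y(t+s)e^{s^2/(2\sigma^2)}\big]_{s=0}.$$

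Its formal cumulants are $\ell_y'(t)$, $\sigma^{-2}+\ell_y''(t)$, $\ell_y'''(t)$, and so on. Since $q_0+q_1=1$,

$$\sum_yq_y(t)L_{t,y}(P)=\mathbb EP(G/\sigma).\tag{5}$$

Define

$$\sigma_r=\sup\{\sigma:\ L_{t,y}(P^2)\ge0\text{ for all }t,y\text{ and all real polynomials }P\text{ of degree at most }r\}.$$

By (F1), it is enough to check $y=1$.

**Lemma 1.** *Let $r\ge1$ and $\sigma<\sigma_{r-1}$. For every $(t,y)$ there is a probability measure, with atoms $\eta_1,\dots,\eta_r$ and masses $\omega_1,\dots,\omega_r$, that agrees with $L_{t,y}$ on polynomials of degree at most $2r-1$. Uniformly in $t,y,s$, we have $|\eta_j-\ell_y'(t)|\le C$ and*

$$\Big|\partial_s\log\sum_j\omega_je^{\eta_js}-\frac s{\sigma^2}-\ell_y'(t+s)\Big|\le C|s|^{2r-1}.\tag{6}$$

*Remark 1.* For $r=1$, the only atom is the weighted residual $w(t)(y-f(t))$ used for bias correction by Cai, Guo, and Ma (2021). For larger $r$, it is replaced by a random variable with the same mean, whose higher moments carry the curvature of the link.

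### 2.2. The Conversion Procedure

Split the linear sample into three parts. The part $\mathcal D_3$ has size $m\asymp n$, and $\mathcal D_1,\mathcal D_2$ share the remainder equally.

1. Let $e$ be the normalized Lasso estimator from $\mathcal D_1$, or any unit vector if that estimator is zero. On $\mathcal D_2$, estimate $\vartheta$ by the mean of $x_i^2$, the least squares slope of $z_i$ on $x_i$, and the positive part of the residual variance minus $\sigma^2$. Round to the grid $n^{-1/2}\mathbb Z^3$, obtaining $\hat\vartheta$ and the corresponding $\hat\rho$.
2. From the $m$ pairs $(x_i,z_i)$ of $\mathcal D_3$, generate $n$ pairs $(x_i',y_i)$ with approximately their law in the binary model. This is a three-parameter problem, solved by Lemma 3 in the supplement.
3. Independently for each $i$, draw $\eta_i^*$ from the atoms of Lemma 1 at $(\hat cx_i',y_i)$, with probabilities proportional to $\omega_je^{\hat\rho\eta_j^2/2}$.
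4. Put $\hat b=(z-\hat cx)/\sigma^2\in\mathbb R^m$. Choose $O\in\mathbb R^{n\times m}$, as a function of $(x,\hat b,x',\eta^*)$, such that
$$OO^\top=I_n,\qquad Ox=x',\qquad O\hat b=\eta^*.\tag{7}$$
Return $(OX,y)$, where $X$ is the design matrix of $\mathcal D_3$. If (7) is infeasible, return anything.

The last step moves the conditional mean of the unobserved vector $V$ to approximately $\rho\eta^*$. It uses neither $\gamma$ nor $\Sigma$.

## 3. Theoretical Properties

### 3.1. Validity of the Conversion

With $t=\sqrt\tau\,G$, let

$$\psi_\tau=\frac{\big(\sigma Gf'(t),\ \sigma^2f''(t)/\sqrt2\,\big)^\top}{\sqrt{f(t)(1-f(t))}}.$$

Set $\Gamma_1=\max\{1,\sigma^2\sup J\}$ and, for $r\ge2$,

$$\Gamma_r=\max\Big\{1,\ \sup_{\tau\le MR^2}\lambda_{\max}(\mathbb E\psi_\tau\psi_\tau^\top)\Big\}.$$

**Theorem 1.** *Let $r\ge1$ and $\sigma<\sigma_{r-1}$. If $\liminf N/n>\Gamma_r$ and $N\gg n^{1/(2r)}k\log p$, then $D(\mathcal L_N,\mathcal B_n)\to0$. Moreover, $\Gamma_r=1$ if $r\ge3$. For the logistic link, $\Gamma_r=\max\{1,\sigma^2/4\}$ for every $r\geq1$.*

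### 3.2. Optimal Sample Size

**Theorem 2.** *Let $r\ge1$ and $\sigma>\sigma_r$. Suppose that $k\le p^a$ for some $a<1/2$ and that $\log p\le n^{1/(4r)}$.*

*(a) If $N\ll n+n^{1/(2r)}k\log p$, then $D(\mathcal L_N,\mathcal B_n)\to1$.*

*(b) If $\limsup N/n<\max\{1,\sigma^2J(0)\}$, then $\liminf D(\mathcal L_N,\mathcal B_n)>0$.*

Applying Theorems 1 and 2(a) along subsequences gives (1) for every fixed $\varepsilon\in(0,1)$. Part (b) shows that the constant $\Gamma_r$ cannot be improved for the logistic link, or for any link when $r\ge3$.

The proof of part (a) uses a prior under which the positions of the nonzero coefficients are nearly iid given the linear sample. From a polynomial with $L_{t,1}(P^2)<0$ we build a U-statistic in these positions. It is strongly negative in a true binary sample. In any converted sample, its conditional mean under iid positions is a sum of squares.

The remaining difficulty is the conditional variance, because the kernel may align its output with the posterior. The next lemma handles all such alignments at once.

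**Lemma 2.** *Let $X\in\mathbb R^{n\times p}$ have independent $N(0,\Sigma)$ rows, with $\lambda_{\max}(\Sigma)\le M$. Let $p_0$ be an integer with $\log p\le n\le p_0\le p$. There is a set $\mathcal E$ of matrices, not depending on $\Sigma$, such that $\mathbb P(X\in\mathcal E)\to1$ and the following holds for $X\in\mathcal E$. Let $\pi$ be any probability vector with $\|\pi\|_\infty\le1/p_0$, and let $\mathbf C$ be the covariance matrix of a column of $X$ drawn from $\pi$. Then $\|\mathbf C\|_{\rm op}\le C\log p$, and for all $g\in\mathbb R^n$ and $j\ge2$,*

$$g^\top\mathbf C^{\circ j}g\le C_j\{\|g\|_2^2+(\log p)^j\|g\|_\infty^2\}.$$

### 3.3. The Critical Noise Levels

**Proposition 1.**

*(a) We have $\sigma_1^{-2}=\sup_t\{-(\log f)''(t)\}$, and $0<\sigma_r<\infty$ for all $r\ge1$.*

*(b) Let $f$ be real analytic. Then $\sigma\le\inf_r\sigma_r$ if and only if $f(t)=\mathbb Eg(t+\sigma G)$ for a measurable $g:\mathbb R\to[0,1]$.*

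*(c) For the probit link, $\sigma_r=1$ for all $r\ge1$. For the Student links, $\sigma_r\to0$.*

*(d) For the logistic link, $\sigma_1^2=4$, $\sigma_2^2=3$, and $\sigma_r^2\asymp1/r$.*

By part (b), the levels $\sigma_r$ decrease to the largest noise level at which a Gaussian latent variable representation exists, or to zero if there is none. For analytic links, such a representation is therefore the only way to obtain a cost of order $n$ at all sparsity levels.

## 4. Conversion When the Source Is Binary

In the opposite direction, the link affects only the constant. Let

$$\Gamma'=\sup_{\tau\le MR^2}\max\Big\{1,\ \frac1{\sigma^2\,\mathbb EJ(\sqrt\tau G)},\ \frac1{\sigma^2\,\mathbb EG^2J(\sqrt\tau G)}\Big\}.$$

**Theorem 3.** *If $\liminf N/n>\Gamma'$ and $N\gg\sqrt n\,k\log p$, then $D(\mathcal B_N,\mathcal L_n)\to0$. If $k\le p^a$ for some $a<1/2$ and $N\ll n+\sqrt n\,k\log p$, then $D(\mathcal B_N,\mathcal L_n)\to1$.*

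Thus the two experiments are interchangeable, at a constant factor in the sample size, when $k\log p\ll\sqrt n$. Under $k\le p^a$, they are not when $k\log p\gg\sqrt n$. Up to a factor $\sqrt{\log n}$, this is the boundary for adaptive confidence intervals found by Cai, Guo, and Ma (2021).

Below the boundary, guarantees for bounded losses in the linear model transfer to converted binary data. For instance, if also $n\ge2p$, the knockoff+ filter of Barber and Candès (2015) controls the false discovery rate up to $o(1)$, with $\Sigma$ unknown.

## 5. Discussion

We determined the order of the cost of conversion in both directions, but several cases remain open. At a critical level $\sigma=\sigma_r$, our bounds do not match. The conversion relies on Gaussian covariates. The lower bound uses the fact that $\Sigma$ is unknown, and we do not know whether (1) persists for a known design.

Deficiency accounts for all decision problems. The problem that witnesses Theorem 2 asks for a confidence set of a particular form for the support. The theorem does not say that estimating $\beta$ is harder from the linear sample. It would be interesting to find a standard inferential task that displays the same exponents.

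## Supplementary Materials

### S.1. Proofs of the Lemmas

**Proof of Lemma 1.** Display the noise level as a superscript. For $\sigma<\sigma'$, put $\kappa^2=\sigma^{-2}-\sigma'^{-2}$. By definition, $L^\sigma(P)=L^{\sigma'}(\tilde P)$, where $\tilde P=\mathbb EP(\cdot+\kappa G)$. Expanding $P(\eta+\kappa G)$ in Hermite polynomials of $G$ gives

$$L^\sigma(P^2)=\sum_{j\ge0}\frac{\kappa^{2j}}{j!}L^{\sigma'}\big((\tilde P^{(j)})^2\big).\tag{8}$$

Hence positivity at $\sigma'$ implies positivity at $\sigma$. By continuity, the positivity condition defining $\sigma_r$ holds exactly for $\sigma\le\sigma_r$.

Now take $\sigma<\sigma'<\sigma_{r-1}$. By (8), $L^\sigma(P^2)\ge\kappa^{2j}j!$ for every monic $P$ of degree $j\le r-1$. The Gauss quadrature theorem (Akhiezer 1965, chap. 1) says that a functional positive on nonzero squares of polynomials of degree at most $r-1$ agrees, up to degree $2r-1$, with a positive measure on the $r$ zeros of its $r$th monic orthogonal polynomial. Here this measure has mass $L(1)=1$.

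Use the centered variable $\eta-\ell_y'(t)$. Its moments are bounded uniformly in $t$, by (F2). Its $r\times r$ Hankel determinant is the product over $j<r$ of the minima of $L^\sigma(P^2)$ over monic $P$ of degree $j$, so it is bounded below. By Cramer's rule, the orthogonal polynomial has bounded coefficients, and hence bounded zeros.

The functions $\log\sum_j\omega_je^{\eta_js}$ and $s^2/(2\sigma^2)+\ell_y(t+s)$ have the same derivatives of orders $1,\dots,2r-1$ at zero. Both have bounded derivatives of order $2r$. For the first function, this is because that derivative is a cumulant of a law on an interval of bounded length. Taylor's theorem gives (6). ∎

**Proof of Lemma 2.** Let $j_0=\lceil\log p\rceil$, and let $\|A\|_{(j_0)}$ be the Euclidean norm of the $j_0$ largest singular values of $A$. This norm is 1-Lipschitz with respect to the Frobenius norm. For a standard Gaussian $n\times p_0$ matrix, its mean is at most $\sqrt{j_0}(\sqrt n+\sqrt{p_0})$. It exceeds its mean by $2\sqrt{p_0\log p}$ with probability at most $p^{-2p_0}$. By a union bound over sets of columns, the set

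$$\mathcal E=\{X:\|X_I\|_{(j_0)}^2\le C_1p_0\log p\ \text{ whenever }|I|=p_0\}$$

has probability at least $1-p^{-p_0}$, for a suitable $C_1=C_1(M)$.

Every admissible $\pi$ is a mixture of uniform laws on sets of size $p_0$, and $\mathbf C\preceq\sum_l\pi_lX_{\cdot l}X_{\cdot l}^\top$. By convexity, the $j_0$ largest eigenvalues of $\mathbf C$ sum to at most $C_1\log p$. This proves the first claim. It also shows that $\mathbf C\preceq C_1I+\mathbf R$, where $\mathbf R\succeq0$ and $\operatorname{tr}\mathbf R\le C_1\log p$.

By the Schur product theorem,

$$g^\top\mathbf C^{\circ j}g\le g^\top(C_1I+\mathbf R)^{\circ j}g\le C_j\Big\{\|g\|_2^2+\|g\|_\infty^2\sum_{i,i'}|\mathbf R_{ii'}|^j\Big\}.$$

For $j\ge2$, the last sum is at most $\|\mathbf R\|_F^j\le(\operatorname{tr}\mathbf R)^j$. ∎

We also need the following standard comparison (Le Cam 1986).

**Lemma 3.** *Let $(P_{n,h})$ and $(Q_{n,h})$ be families of mutually absolutely continuous laws, indexed by uniformly bounded sets $H_n\ni0$ of fixed dimension. Suppose that, under $P_{n,0}$ and for every sequence $h_n\in H_n$,*

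$$\log\frac{dP_{n,h_n}}{dP_{n,0}}=h_n^\top S_n-\tfrac12h_n^\top\mathcal Ih_n+o_P(1),\qquad S_n\to_dN(0,\mathcal I).$$

*Suppose the same holds for $Q_{n,h}$, with $S_n'$ and $\mathcal I'\preceq\mathcal I$. Then there are kernels with $\sup_h\mathrm{TV}(\mathsf K_nP_{n,h},Q_{n,h})\to0$.*

*Proof.* Adjoin to the second experiment an independent $N((\mathcal I-\mathcal I')h,\mathcal I-\mathcal I')$ observation, so that we may assume $\mathcal I'=\mathcal I$. Couple $P_{n,0}$ and $Q_{n,0}$ so that $S_n-S_n'\to0$ in probability.

Along any subsequence on which $h_n$ converges, both likelihood ratios have mean one and converge in law to a variable of mean one. They are therefore uniformly integrable, and their difference tends to zero in $L^1$. Let $\mathsf K_n$ be the conditional law of the second sample given the first. Its error at $h_n$ is bounded by that $L^1$ distance. ∎

### S.2. Proof of Theorem 1

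Choose $\Gamma_r<\Gamma^+<\liminf N/n$ and put $m=\lceil\Gamma^+n\rceil$. Then $\mathcal D_1$ and $\mathcal D_2$ have sizes of order $N$.

*Step 1: the pilot.* Since $k\log p\ll N$, the Gaussian design satisfies the restricted eigenvalue condition with probability tending to one (Raskutti, Wainwright, and Yu 2010). On this event, the Lasso with penalty $\lambda$ has squared $\ell_2$ error $O(k\lambda^2)$ whenever the empirical covariances of the noise with all covariates are at most $\lambda/2$ in absolute value (Bickel, Ritov, and Tsybakov 2009). By Bernstein's inequality, we may take $\lambda=C\sqrt{\log p/N}$.

Now $\delta\le M\|\hat\beta-\beta\|_2^2$. Given $\mathcal D_1$, we also have $\hat\vartheta-\vartheta=O_P(n^{-1/2})$. So for any $\varepsilon>0$ there is $C_0$ such that, uniformly over $\Theta(k)$ and for large $n$,

$$\delta\le C_0k\log p/N,\qquad\|\hat\vartheta-\vartheta\|_2\le C_0n^{-1/2}\tag{9}$$

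with probability at least $1-\varepsilon$. Condition on $\mathcal D_1,\mathcal D_2$ satisfying (9). Then $n\delta^{2r}\to0$, $\nu\in[M^{-1},M]$ and $c^2\nu\le MR^2$. It suffices to show that the conditional error tends to zero uniformly.

*Step 2: the pairs.* In the linear model, $z\mid x\sim N(cx,\sigma^2+\delta)$. In the binary model, $y$ has conditional probability $q_{y,\delta}(cx)$, where $q_{y,\delta}(t)=\mathbb Eq_y(t+\sqrt\delta G)$.

For small $\delta$, the logarithm of (4) has second derivative at most $-1/(2\delta)$, and its slope at zero is $O(1+|t|)$. Its moments are therefore bounded by polynomials in $|t|$. Moreover,

$$\partial_\delta q_{y,\delta}=\tfrac12\partial_t^2q_{y,\delta},\qquad \frac{\partial_t^jq_{y,\delta}(t)}{q_{y,\delta}(t)}=\mathbb E\Big[\frac{q_y^{(j)}}{q_y}(t+V)\,\Big|\,x,y\Big].$$

Hence all $\vartheta$-derivatives of the log-likelihood have polynomial envelopes, up to and including $\delta=0$. Taylor expansion gives the hypotheses of Lemma 3, with $h=\sqrt n(\vartheta-\hat\vartheta)$, along every convergent sequence of centers. The limiting center has $\delta=0$.

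At that point, the information in one linear pair is $\operatorname{diag}\{1/(2\nu^2),\,\nu/\sigma^2,\,1/(2\sigma^4)\}$. A binary pair has the same score for $\nu$. Its other two scores, $xq_y'/q_y$ and $q_y''/(2q_y)$, are orthogonal to that score. After division by the square roots of the corresponding linear informations, their covariance matrix has the same eigenvalues as $\mathbb E\psi_\tau\psi_\tau^\top$, with $\tau=c^2\nu$. So for $r\ge2$, $m$ linear pairs have at least the information of $n$ binary pairs.

For $r=1$ we have $\sqrt n\,\delta\to0$, so $\delta$ can be set to zero in both laws at a cost of $o(1)$. The information ratio for $c$ is then $\sigma^2\mathbb EG^2J(\sqrt\tau G)\le\Gamma_1$.

For each grid point $\hat\vartheta$, choose a kernel that is optimal to within $1/n$ on the neighborhood (9). Lemma 3 and a subsequence argument show that its error tends to zero uniformly.

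*Step 3: feasibility of (7).* By the law of large numbers, the Gram matrix of $(x,\hat b)$ is

$$m\{\operatorname{diag}(\nu,\sigma^{-2})+o_P(1)\}.$$

We have $|\eta_i^*|\le C(1+|x_i'|)$, and $\delta$, $\hat\rho$ and $\hat c-c$ tend to zero. When these three quantities vanish, (5) and Lemma 1 give $\mathbb E(\eta_i^*\mid x_i')=0$. They also show that $\mathbb E(\eta_i^{*2}\mid x_i')$ equals $\sigma^{-2}$ for $r\ge2$, and $J(cx_i')$ for $r=1$. Hence the Gram matrix of $(x',\eta^*)$ is at most

$$n\Gamma_r\{\operatorname{diag}(\nu,\sigma^{-2})+o_P(1)\}.$$

With probability tending to one, the first Gram matrix dominates the second. We can then append $m-n\ge2$ rows to $(x',\eta^*)$ so that the two Gram matrices agree. An orthogonal matrix maps $(x,\hat b)$ to the extended matrix, and its first $n$ rows solve (7).

*Step 4: the unobserved component.* The matrix $O$ depends only on $(x,z)$ and auxiliary randomness. So $OZ$ has the law required by (2) and is independent of the remaining variables. If $\delta=0$, we are done. Otherwise, by (3) and (7), conditionally on $(x,z,x',y,\eta^*)$,

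$$V'=OV\sim N\big(\rho(\eta^*+\zeta),\ \rho I_n\big),\qquad\zeta=(\hat c-c)x'/\sigma^2.$$

At a cost of $o(1)$, we may use this law also when (7) is infeasible. We may likewise assume that $(x',y)$ has exactly its binary law. Given $(x',y)$, the $V_i'$ are then independent, with densities proportional to

$$e^{-s^2/(2\rho)+\zeta_is}\sum_j\omega_je^{\eta_js+\epsilon_j},\qquad\epsilon_j=(\hat\rho-\rho)\eta_j^2/2-\rho\zeta_i\eta_j.$$

Let $H_i(s)$ be the log-ratio of this density to the target (4). By Lemma 1 and (9), both $|\zeta_i|$ and $\max_j\epsilon_j-\min_j\epsilon_j$ are at most $C(1+|x_i'|)/\sqrt n$. The atoms lie in an interval of bounded length, so deleting the $\epsilon_j$ changes the logarithmic derivative of the sum by at most the same order. Applying (6) at $\hat cx_i'$, and using that $\ell_y''$ is bounded, gives

$$|H_i'(s)|\le C\{|s|^{2r-1}+(1+|x_i'|)/\sqrt n\}.$$

The logarithmic Sobolev inequality of Bakry and Émery (1985) states that if $Q$ has density $e^{-U}$ with $U''\ge\kappa>0$, then

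$$\mathrm{KL}(P\,\|\,Q)\le\frac1{2\kappa}\,\mathbb E_P\big[\{(\log dP/dQ)'\}^2\big].\tag{10}$$

Here $\kappa=1/(2\delta)$, and $\mathbb E(|V_i'|^{4r-2}\mid x',y)\le C\delta^{2r-1}(1+|x_i'|)^{4r-2}$. The $i$th divergence is thus at most $C(1+|x_i'|)^{4r}(\delta^{2r}+\delta/n)$. The sum over $i$ has expectation $O(n\delta^{2r}+\delta)=o(1)$. Pinsker's inequality and (2) prove the first assertion.

*Step 5: the constants.* Let $r\ge3$, so that $\sigma<\sigma_2$. For $\alpha\in\mathbb R^2$, put

$$P(\eta)=\alpha_1\sigma G\eta+\alpha_2(\sigma^2\eta^2-1)/\sqrt2.$$

The corresponding combination of normalized scores is $L_{t,y}(P)$. Positivity gives $L_{t,y}(P)^2\le L_{t,y}(P^2)$. By (5), the right side averages over $y$ to $\alpha_1^2G^2+\alpha_2^2$. Hence $\mathbb E\psi_\tau\psi_\tau^\top\preceq I$ and $\Gamma_r=1$.

For the logistic link, $\sup J=J(0)=1/4$, which settles $r=1$. For $r\ge2$ we have $\sigma<2$, by Proposition 1. With $t=\sqrt\tau G$ and $\theta=\tanh(t/2)$,

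$$\mathbb E\|\psi_\tau\|_2^2\le\mathbb E[(1-\theta^2)(G^2+2\theta^2)].$$

Gaussian integration by parts gives $\mathbb EG^2\theta^2=\mathbb E\theta^2+\mathbb E[t\theta(1-\theta^2)]$, and $t\theta\ge2\theta^2$. So the last display is at most $1-\mathbb E\theta^2\le1$. ∎

### S.3. Proof of Theorem 2

For part (b), compare $(0,I)$ with $(0,I+n^{-1/2}e_1e_1^\top)$ if $\limsup N/n<1$. Otherwise compare it with $(n^{-1/2}e_1,I)$. By local asymptotic normality, the total variation distance between the two laws is asymptotically strictly larger in $\mathcal B_n$ than in $\mathcal L_N$. Kernels cannot increase this distance, which proves (b).

For part (a), we use the following observation.

**(∗)** Suppose that, for every fixed $j_1$, there are $j_1$ priors whose mixtures are pairwise $o(1)$ apart in the source and asymptotically mutually singular in the target. Then the deficiency tends to one.

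Indeed, the target mixtures concentrate on $j_1$ disjoint events. The common output law gives one of these events probability at most $1/j_1$.

Suppose first that $N\ll n$. Enlarging $N$ can only decrease the deficiency, so assume $N\to\infty$. Take $\Sigma=I$ and $\beta=jhe_1$ for $j\le j_1$, where $n^{-1/2}\ll h\ll N^{-1/2}$. The source laws have divergence $O(Nh^2)=o(1)$. The target laws are separated by $n^{-1}\sum_iy_iX_{i1}$, whose mean is $jh\{f'(0)+o(1)\}$. Thus (∗) applies.

Passing to subsequences, it remains to treat the case

$$n^{1/(2r)}k\log p>n,\qquad N\ll n^{1/(2r)}k\log p.$$

Here $k\log p\ge\sqrt n$, so $k\ge n^{1/4}$ and $n\le p^{2a}\log^2p$. Fix $a'\in(2a,1)$ and put $p_0=\lceil p^{a'}\rceil$. Then $n\le p_0$ eventually, and $k^2\ll p_0$. We may enlarge $N$ so that $N\ge n^{1/(4r)}k\log p$.

*Step 1: the prior.* Put $K=k-1$ and $\delta=\varepsilon^2\sigma^2K\log p/N$, where $\varepsilon$ is a small constant. Then

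$$\delta\to0,\qquad n\delta^{2r}\to\infty.\tag{11}$$

Draw $l_1,\dots,l_K$ uniformly without replacement from $\{2,\dots,p\}$, and set

$$u=K^{-1/2}\sum_{j\le K}e_{l_j},\qquad\beta=\frac R2e_1+\sqrt\delta\,u,\qquad\Sigma^{-1}=I-\frac\delta{\sigma^2}uu^\top.$$

For large $n$, these parameters belong to $\Theta(k)$.

*Step 2: the posterior in the linear model.* Let $\xi_i=z_i-RX_{i1}/2$. In the joint density of $(X_i,z_i)$, the terms quadratic in $u^\top X_i$ cancel. The likelihood therefore depends on $u$ only through $\exp(\sqrt\delta\,\xi^\top Xu/\sigma^2)$. Define, for $l\ge2$,

$$S_l=\frac{X_{\cdot l}^\top\xi}{\|\xi\|_2},\qquad\alpha=\frac{\sqrt{\delta/K}\,\|\xi\|_2}{\sigma^2},\qquad\pi_l=\frac{e^{\alpha S_l}}{\sum_{l'\ge2}e^{\alpha S_{l'}}}.$$

The posterior of $(l_1,\dots,l_K)$ is $\pi^{\otimes K}$ conditioned on distinct entries.

Given $\xi$ and $u$, the $S_l$ are independent normal variables with variance one. Their mean is $\alpha$ on the support of $u$ and zero elsewhere. With probability tending to one, the following three statements hold:

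- $\alpha\le2\varepsilon\sqrt{\log p}$;
- $\max_lS_l\le\alpha+2\sqrt{\log p}$;
- at least $p/3$ of the $S_l$ are positive.

For small $\varepsilon$, they imply $\|\pi\|_\infty\le3p^{-1+4\varepsilon+4\varepsilon^2}\le1/p_0$. On this event, the posterior is within $K^2/p_0=o(1)$ of $\pi^{\otimes K}$ in total variation.

*Step 3: a statistic that is negative in the binary model.* Since $\sigma>\sigma_r$, some polynomial $P$ of degree at most $r$ has $L_{t_0,1}(P^2)<0$ at some $t_0$. After a small perturbation, $P$ has degree exactly $r$. By continuity, $L_{t,1}(P^2)<0$ on a bounded open interval $I_0$. Write $\Psi=P^2=\sum_{j=0}^{2r}\Psi_j\eta^j$.

From now on, $(X,y)$ denotes a point in the sample space of $\mathcal B_n$. Put $t_i=RX_{i1}/2$ and $A=\{i:y_i=1,\ t_i\in I_0\}$. Define

$$U_{ij}=\Big(\frac K\delta\Big)^{j/2}\binom Kj^{-1}\sum_{\substack{B\subset\{1,\dots,K\}\\|B|=j}}\ \prod_{b\in B}X_{il_b},\qquad T=\sum_{i\in A}\sum_{j=0}^{2r}\Psi_jU_{ij}.$$

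The density of $N(0,\Sigma)$ with respect to $N(0,I)$ is

$$(1-\delta/\sigma^2)^{1/2}\exp\{\delta(u^\top X_i)^2/(2\sigma^2)\}.$$

Let $F_t(s)=f(t+s)e^{s^2/(2\sigma^2)}$. In the binary model, Gaussian integration by parts in $j$ distinct coordinates gives

$$\mathbb E(y_iU_{ij}\mid t_i=t)=(1-\delta/\sigma^2)^{1/2}\,\mathbb EF_t^{(j)}(\sqrt\delta G)\longrightarrow f(t)L_{t,1}(\eta^j),$$

uniformly for $t\in I_0$. Hence $\mathbb ET/n\to-2c_0$ for some $c_0>0$.

Under $N(0,I)$, we have $\mathbb EU_{ij}^2=(K/\delta)^j/\binom Kj=O(\delta^{-j})$. Gaussian hypercontractivity gives $\mathbb EU_{ij}^4\le9^j(\mathbb EU_{ij}^2)^2$. The density ratio above has bounded second moment, so by Cauchy–Schwarz, $\mathbb EU_{ij}^2=O(\delta^{-j})$ under $N(0,\Sigma)$ as well. Thus $\operatorname{var}T=O(n\delta^{-2r})=o(n^2)$, by (11).

With $\mathcal E$ from Lemma 2, the event

$$\mathcal A=\{X\in\mathcal E,\ T\le-c_0n\}$$

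therefore has probability tending to one in the binary model, uniformly over the prior.

*Step 4: the same statistic in a converted sample.* Let $(X,y)$ be the output of an arbitrary kernel. Given the linear sample, this output is independent of $(l_1,\dots,l_K)$. By Step 2, it suffices to fix $X\in\mathcal E$, $y$, and $\pi$ with $\|\pi\|_\infty\le1/p_0$, and to bound $\mathbb P(T\le-c_0n)$ when the $l_b$ are iid from $\pi$.

Let $\mu_i=\sqrt{K/\delta}\sum_l\pi_lX_{il}$. Define $\bar U_{ij}$ like $U_{ij}$, with every $X_{il_b}$ centered under $\pi$. Expanding the products gives $U_{ij}=\sum_{j'\le j}\binom j{j'}\mu_i^{j-j'}\bar U_{ij'}$, and hence

$$T=\sum_{i\in A}P(\mu_i)^2+\sum_{j=1}^{2r}\sum_ig_{ji}\bar U_{ij},\qquad g_{ji}=\mathbf 1\{i\in A\}\frac{\Psi^{(j)}(\mu_i)}{j!}.$$

For $j,j'\ge1$, the variables $\bar U_{ij}$ have mean zero and

$$\mathbb E\bar U_{ij}\bar U_{i'j'}=\mathbf 1\{j=j'\}\Big(\frac K\delta\Big)^j\binom Kj^{-1}(\mathbf C_{ii'})^j.$$

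Consequently,

$$\mathbb ET=\sum_{i\in A}P(\mu_i)^2\ge0,\qquad\operatorname{var}T\le C\sum_{j=1}^{2r}\delta^{-j}\,g_j^\top\mathbf C^{\circ j}g_j.$$

Put $Q=n+\mathbb ET$. Since $\Psi$ is nonnegative and has degree exactly $2r$, we have $|g_{ji}|\le C\{1+\Psi(\mu_i)\}^{1-j/(2r)}$. Also $\sum_{i\in A}\{1+\Psi(\mu_i)\}\le Q$. It follows that

$$\|g_j\|_\infty^2\le CQ^{2-j/r},\qquad\|g_j\|_2^2\le CQ^{\max\{1,\,2-j/r\}}.$$

Apply Lemma 2, using the operator norm bound for $j=1$. For all $1\le j\le2r$ this gives

$$g_j^\top\mathbf C^{\circ j}g_j\le C\{Q+(\log p)^jQ^{2-j/r}\}.$$

Since $Q\ge n$ and $\mathbb ET+c_0n\ge\min(1,c_0)Q$, Chebyshev's inequality yields

$$\mathbb P(T\le-c_0n)\le\frac{C\operatorname{var}T}{Q^2}\le\frac C{n\delta^{2r}}+C\sum_{j=1}^{2r}\Big(\frac{\log p}{\delta n^{1/r}}\Big)^j.$$

This tends to zero by (11) and the bound $\log p\le n^{1/(4r)}$.

Averaged over the prior, $\mathcal A$ thus has probability $o(1)$, uniformly over kernels. Together with Step 3, this proves (a). ∎

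### S.4. Proof of Theorem 3

*Upper bound.* We follow Section S.2, with $m=\lceil\Gamma^+n\rceil$ and $\Gamma'<\Gamma^+<\liminf N/n$.

For the pilot, apply the least squares Lasso to the responses $y_i-1/2$, an idea due to Brillinger (1982) and Plan and Vershynin (2016). Let $\kappa=\mathbb Ef'(X_i^\top\beta)$, which is bounded above and away from zero. The residual $y_i-1/2-\kappa X_i^\top\beta$ is sub-Gaussian, and it is uncorrelated with $X_i$ by Gaussian integration by parts. So Step 1 of Section S.2 applies with target $\kappa\beta$. It gives $\delta=O_P(k\log p/N)=o_P(n^{-1/2})$.

On $\mathcal D_2$, estimate $c$ from the monotone equation $\sum_ix_i\{y_i-f(cx_i)\}=0$. At the true $c$, each summand has mean $O(\delta)$ and bounded variance. The population slope is bounded away from zero on compact sets. Hence $\hat c-c=O_P(n^{-1/2})$, and we may condition on (9) with $\hat\delta=0$.

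By the definition of $\Gamma'$, $m$ binary pairs have at least the information about $(\nu,c)$ of $n$ linear pairs. Lemma 3 therefore produces $n$ pairs $(x_i',z_i)$ with error $o(1)$.

Put $\eta_i=\ell_{y_i}'(\hat cx_i)$ and $\hat b=(z-\hat cx')/\sigma^2$. The Gram matrices of $(x,\eta)$ and $(x',\hat b)$ are, respectively,

$$m\{\operatorname{diag}(\nu,\mathbb EJ(cx_1))+o_P(1)\}\qquad\text{and}\qquad n\{\operatorname{diag}(\nu,\sigma^{-2})+o_P(1)\}.$$

With probability tending to one, there is thus a matrix $O$ with orthonormal rows such that $Ox=x'$ and $O\eta=\hat b$. Return $(OX,z)$.

By (10), the divergence of $N(\delta\eta_i,\delta)$ from (4) is at most $C\delta(\delta+1/n)(1+x_i^2)$. At a cost of $o(1)$, we may therefore take $V\sim N(\delta\eta,\delta I_m)$ given the binary pairs. Then $OV\sim N(\delta\hat b,\delta I_n)$.

Since $\rho=\delta\{1+O(\delta)\}$, the divergence of this law from the required law $N(\rho b,\rho I_n)$ is at most

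$$C\big(n\delta^2+\delta\|\hat b-b\|_2^2+\delta^3\|b\|_2^2\big)=o_P(1).$$

The decomposition (2) completes the argument.

*Lower bound.* The case $N\ll n$ is handled as in Section S.3, with the roles of the experiments exchanged. Otherwise we may assume $n^{1/4}k\log p\le N\ll\sqrt n\,k\log p$.

Let $u$ equal $k^{-1/2}$ on a uniformly random set $S$ of size $k$, and zero elsewhere. For $j\le j_1$, take

$$\Sigma=I,\qquad\beta=\sqrt{\delta_j}\,u,\qquad\delta_j=\frac{j\varepsilon k\log p}{j_1N}.$$

Since $\sqrt n\,\delta_1\to\infty$, the statistic $\|z\|_2^2/n$ separates these priors in $\mathcal L_n$.

The function $F=2f-1$ is odd and Lipschitz. For two draws $\beta,\beta'$ from the $j$th prior, its Hermite expansion gives

$$\mathbb EF(X_i^\top\beta)F(X_i^\top\beta')\le C\delta_j\,u^\top u';$$

compare Lemma 2 of Cai, Guo, and Ma (2021). In $\mathcal B_N$, the chi-squared divergence of the mixture from the law at $\beta=0$ therefore satisfies

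$$1+\chi^2\le\mathbb E\,p^{C\varepsilon|S\cap S'|}\le(1+kp^{C\varepsilon-1})^k.$$

The last step bounds the hypergeometric moment generating function by the binomial one. If $C\varepsilon<1-2a$, the right side tends to one, and (∗) applies. ∎

### S.5. Verification of the Conditions and Proof of Proposition 1

Condition (F1) is clear in Examples 1–3. For the logistic and Student links, every ratio $f^{(j)}/f$ is bounded, which gives (F2).

For the probit link, the derivatives of $\log\Phi(t)+t^2/2$ are the cumulants of $N(t,1)$ conditioned to be positive. These laws are strongly log-concave with constant one. Their central moments are thus bounded uniformly in $t$, which gives (F2).

**(a)** For $r=1$, positivity means $\sigma^{-2}+\ell_1''(t)\ge0$ for all $t$. The function $\ell_1$ is nonconstant and bounded above, so it is not convex. Hence $\sigma_1<\infty$.

As $\sigma\to0$, the formal cumulants of $\sigma\{\eta-\ell_1'(t)\}$ converge to those of $G$, uniformly in $t$. Each fixed Hankel matrix is therefore eventually positive definite, so $\sigma_r>0$.

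**(b)** If $f(t)=\mathbb Eg(t+\sigma G)$, then

$$f(t+s)e^{s^2/(2\sigma^2)}=\mathbb E[g(t+\sigma G)e^{sG/\sigma}].$$

So $L_{t,1}$ is integration against a positive measure, and $\sigma\le\sigma_r$ for all $r$.

Conversely, let $\sigma\le\inf_r\sigma_r$. By Hamburger's theorem (Akhiezer 1965), each $q_y(0)L_{0,y}$ is represented by a positive measure. By (5), the sum of these two measures has the moments of $N(0,\sigma^{-2})$, and hence equals that law. The measure for $y=1$ therefore has a density $g(\sigma^2\eta)\in[0,1]$ with respect to $N(0,\sigma^{-2})$. The real analytic functions $f(s)$ and $\mathbb Eg(s+\sigma G)$ then have the same Taylor series at zero, so they coincide.

**(c)** For the probit link, (b) with $g=\mathbf 1_{(0,\infty)}$ gives $\sigma_r\ge1$. Since $-(\log\Phi)''(t)\to1$ as $t\to-\infty$, part (a) gives $\sigma_1\le1$. The Student links are real analytic but not entire, so (b) gives $\inf_r\sigma_r=0$.

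**(d)** Put $\lambda=\sigma^{-2}$ and $v=f(1-f)\in(0,1/4]$. The formal cumulants satisfy

$$\kappa_2=\lambda-v,\qquad\kappa_3^2=v^2(1-4v),\qquad\kappa_4=-v(1-6v).$$

Thus $\sigma_1^2=4$. The $3\times3$ Hankel determinant is

$$2\kappa_2^3+\kappa_2\kappa_4-\kappa_3^2=2(\lambda-v)^3-(\lambda-v)v(1-6v)-v^2(1-4v).$$

At $\lambda=1/3$ it equals $4(v-1/6)^2(2/3-v)\ge0$, and $\kappa_2>0$. At $v=1/6$ it equals $2(\lambda-1/6)^3-1/108$, which is negative for $\lambda<1/3$. Hence $\sigma_2^2=3$.

For general $r$, let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, and define

$$\mathbf H_{ij}=f(t)\,L_{t,1}\big(h_i(\sigma\eta)h_j(\sigma\eta)\big).$$

The Hermite generating function gives, as formal power series,

$$\sum_{i,j}\mathbf H_{ij}\frac{s_1^is_2^j}{\sqrt{i!\,j!}}=e^{s_1s_2}f\big(t+\sigma(s_1+s_2)\big).$$

Restrict the indices to $0,\dots,r$. Let $\mathbf A$ be the matrix whose only nonzero entries are $\mathbf A_{j-1,j}=\sqrt j$, so that $\|\mathbf A\|_{\rm op}=\sqrt r$. Comparing coefficients gives

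$$\mathbf H=\sum_{i,j\le r}\frac{\sigma^{i+j}f^{(i+j)}(t)}{i!\,j!}(\mathbf A^\top)^i\mathbf A^j.$$

For complex $|s|\le1$ we have $\operatorname{Re}e^{-s}>1/6$, and so $|f(t+s)|\le6f(t)$. Cauchy's estimate gives $|f^{(j)}(t)|\le6\,j!\,f(t)$. Therefore

$$\|\mathbf H/f(t)-I\|_{\rm op}\le6\sum_{j\ge1}(2\sigma\sqrt r)^j<1\qquad\text{if }\sigma\le\frac1{16\sqrt r}.$$

Thus $\sigma_r\ge1/(16\sqrt r)$.

Finally, take $\sigma=\sigma_r$. Positivity for both values of $y$, together with (5), gives $0\preceq\mathbf H\preceq I$. In particular,

$$|\mathbf H_{0r}|=\sigma_r^r\,|f^{(r)}(t)|/\sqrt{r!}\le1.$$

The expansion $f(t)=1/2+2t\sum_{j\ge0}\{t^2+(2j+1)^2\pi^2\}^{-1}$ shows that $|f^{(r)}(0)|\ge2\,r!\,\pi^{-r-1}$ for odd $r$. Hence $\sigma_r^{2r}\le\pi^{2r+2}/(4\,r!)$, and so $\sigma_r^2\le C/r$. Monotonicity of $\sigma_r$ extends this bound to even $r$. ∎
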